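\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rD}{r_{\mathrm{FDR}}}
\newcommand{\rW}{r_{\mathrm{FWER}}}

\title{Integrating Multiple Secondary Outcomes into Primary Outcome Testing:
Finite-Sample Error Control and Sharp Discovery Boundaries in Gaussian Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secondary outcomes can sharpen a primary analysis when some of their regression
coefficients are zero, and the PEPSI framework learns these zeros from the data.
A test of one coefficient cannot keep this gain if it must be valid whatever the
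secondary coefficients are. We ask whether testing many coefficients removes the
obstacle. In a Gaussian linear model with $p$ covariates, $n\ge2p+2$ subjects and
unknown covariance, we construct procedures that control, for all secondary
coefficients, the false discovery rate (FDR) under any full-rank design and the
familywise error rate (FWER) under orthogonal designs. We then find the sharp
first-order signal strength needed for discovery. This part concerns orthogonal
designs with $n\gg p\log p$, $p^{o(1)}$ secondary outcomes and about $p^{a_0}$
signals, each borrowing from a bounded number of outcomes. The boundary is an
explicit formula, and our procedures attain it without knowing its ingredients.
Under FDR control, the oracle efficiency of PEPSI is reached when small nonzero
secondary coefficients are rare enough. Under FWER control, where we also assume
that signals have no such coefficients on the outcomes borrowed from, there is a
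further barrier. Efficiency relative to Bonferroni cannot exceed $4/a_0$, even if
those outcomes are affected by no covariate. Weighted Bonferroni methods cannot
exceed $1/a_0$.
\end{abstract}

\section{Introduction}

A biobank records many measurements besides the outcome that a study is about.
Blood and urine markers, for instance, accompany an imaging measure of liver fat.
If a covariate does not affect a marker, then the fitted coefficient for that
marker is pure noise. This noise is correlated with the noise in the primary
analysis, and can be subtracted from it. Chen, Han and He (2022) and Chen, Wang
and Chen (2023) borrow from secondary outcomes through restrictions supplied by
the user. The PEPSI framework of Deng et al.\ (2025) finds the zero coefficients by
penalization, so that the user need not know where they are.

The guarantee for PEPSI is pointwise. A small nonzero secondary coefficient can be
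mistaken for zero and then biases the primary estimate, as happens with other
estimators having the oracle property (Leeb and P\"otscher, 2008). For a single
test this cannot be repaired (Section~\ref{sec:single}). Often, however, many
covariates are screened against one primary outcome. The secondary analyses of all
covariates then carry information about how often such mistakes could occur. This
suggests our question: \emph{when many covariates are tested, how much of the
efficiency of PEPSI is available to a procedure whose error control holds for all
secondary coefficients?}

From a methodological perspective, three lines of work are closest. In genetics,
Aschard et al.\ (2017) adjust for correlated phenotypes that appear unaffected by a
variant, and Turley et al.\ (2018) combine association statistics across traits.
Neither method comes with finite-sample control for arbitrary secondary effects.
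A second line screens or weights hypotheses by statistics that are exactly or
asymptotically independent of the test statistics (Ionita-Laza et al., 2007;
Genovese, Roeder and Wasserman, 2006; Dai et al., 2012; Lei and Fithian, 2018; Cai,
Sun and Wang, 2019; Ignatiadis and Huber, 2021; Hoff, 2022). We use this principle.
Here the independent statistic has to be manufactured, because the outcomes come
from the same subjects and their covariance is unknown. A third line determines
discovery boundaries without secondary outcomes (Arias-Castro and Chen, 2017;
Abraham, Castillo and Roquain, 2024). Recent work on safe transfer concerns
other data sources, for estimation under quadratic loss (Wang and Lin, 2026) or for
asymptotic FDR control (STAIR, 2026). To our knowledge, the limits of multiple
testing with secondary outcomes of unknown validity have not been determined.

In this paper we propose SODA, \textbf{S}econdary \textbf{O}utcome
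\textbf{D}ecoupling and \textbf{A}llocation, and obtain three results in the
Gaussian linear model. 1) With unknown covariance, $n\ge2p+2$ and arbitrary
secondary coefficients, SODA controls the FDR for every full-rank design and the
FWER for orthogonal designs. 2) Under the asymptotic conditions of
Section~\ref{sec:boundary}, it finds almost all signals above an explicit boundary.
For orthogonal designs no valid procedure does so below the boundary, even with the
covariance known. The boundary involves a whole chain of PEPSI variances, in which
outcomes are ordered by how many small effects they carry. 3) The two error
criteria behave differently. With about $p^{a_0}$ signals, the efficiency gain
under FWER control is capped at $4/a_0$, however informative the secondary outcomes
are. There is no such cap under FDR control. The FWER cap is four times the cap
that applies to weighted Bonferroni methods, and SODA can reach it.

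\section{Preliminaries}

\subsection{Notations and Basic Set-up}

Let $Y$ be the $n$-vector of primary outcomes and $\tilde Y$ the $n\times M$ matrix
of secondary outcomes. As in Deng et al.\ (2025), all outcomes share the same
covariates:
\[
Y=X\beta+\varepsilon,\qquad \tilde Y=X\Theta+\tilde\varepsilon .
\]
The $n\times p$ design $X$ is fixed and has rank $p$, and $n\ge2p+2$. The rows of
$(\varepsilon,\tilde\varepsilon)$ are independent $N(0,\Sigma)$, with $\Sigma$
positive definite and unknown. Intercepts and adjustment variables are taken to
have been projected out. The design is \emph{orthogonal} if $X^TX$ is diagonal.

Index the outcomes by $0,1,\dots,M$, with $0$ the primary outcome. Let $\sigma_j^2$
be their error variances, $C$ their error correlation matrix, and $\rho_j=C_{0j}$
for $j\ge1$. We measure coefficients in standard errors:
\[
d_i^2=\{(X^TX)^{-1}\}_{ii},\qquad b_i=\frac{\beta_i}{\sigma_0d_i},\qquad
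t_{ij}=\frac{\theta_{ij}}{\sigma_jd_i}.
\]
In these units, the least squares estimates for covariate $i$ satisfy
$(Z_{i0},Z_i)\sim N\{(b_i,t_i),C\}$. For $S\subset\{1,\dots,M\}$, put
\[
V_S=1-\rho_S^TC_{SS}^{-1}\rho_S,\qquad J_S=1/V_S-1,\qquad V_\emptyset=1.
\]
Suppose the design is orthogonal and $S$ is the zero set of $t_i$. The oracle
version of PEPSI then estimates $b_i$ by $Z_{i0}-\rho_S^TC_{SS}^{-1}Z_{iS}$, which
has variance $V_S$. Thus $1/V_S$ is its relative efficiency over the naive
estimator $Z_{i0}$.

We test $\beta_i=0$ for $i=1,\dots,p$. Covariates in $\cA=\{i:\beta_i\ne0\}$ are
\emph{signals} and the others are \emph{null}. For a rejection set $\cR$,
\[
\mathrm{FDR}=\E\frac{|\cR\setminus\cA|}{|\cR|\vee1},\qquad
\mathrm{FWER}=\pr(\cR\not\subset\cA),\qquad
\text{power}=\E\frac{|\cR\cap\cA|}{|\cA|}.
\]
A procedure is \emph{honest} for one of these error rates if the rate is at most
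$\alpha\in(0,1)$ for all $(\beta,\Theta)$. Throughout, $\ell=(2\log p)^{1/2}$.

\subsection{Why a Single Test Cannot Keep the Gain}\label{sec:single}

Take one covariate and let $\Sigma$ be known. The likelihood ratio of the signal
$(b,0)$ against the null point $(0,-\rho b)$ depends only on $Z_{i0}$. By the
Neyman--Pearson lemma, an honest test is therefore no more powerful at $(b,0)$ than
the naive one-sided test. We call a null covariate whose secondary coefficients
imitate a signal a \emph{decoy}.

Ignoring decoys is dangerous. Let the design be orthogonal, $M=1$, $\rho_1^2>1/2$
and $\beta=0$. Consider the idealized PEPSI rule that treats $t_{i1}$ as zero when
$|Z_{i1}|\le\ell$. A single covariate with $t_{i1}=(1-\eta)\ell$ passes this screen
with probability tending to one. Its Wald statistic has mean of size
$(1-\eta)\ell|\rho_1|/(1-\rho_1^2)^{1/2}$, which exceeds $\ell$ by a constant
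factor for small $\eta$. Both the Bonferroni and the Benjamini--Hochberg procedure
then have error rate tending to one.

\section{The SODA Framework}

\subsection{Decoupling the Secondary Data}

With $\rho$ known, $Z_i-\rho Z_{i0}$ would be independent of $Y$. Its mean is
$t_i-\rho b_i$, so it is informative about $b_i$ on outcomes where $t_i$ vanishes.
Estimating $\rho$ destroys this independence. We restore it by adding noise taken
from the residuals, much as fixed-design knockoffs use spare residual directions to
complete a Gram matrix (Barber and Cand\`es, 2015).

Write $X=QR$, where $Q$ has $p$ orthonormal columns, and let $u=Q^TY$ and
$e=Y-Qu$. Choose, as a function of $(X,Y)$, an orthonormal basis $(N_1,N_2)$ of the
orthogonal complement of the columns of $(X,Y)$. Here $N_1$ has $p$ columns and
$N_2$ has $n-2p-1$. Put $c=(p/n)^{1/2}$. On the event
$\mathcal D=\{\|u\|^2\le c\|e\|^2\}$, define
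\begin{equation}\label{eq:A}
A=Q^T-\frac{ue^T}{\|e\|^2}+\Big(cI_p-\frac{uu^T}{\|e\|^2}\Big)^{1/2}N_1^T,\qquad
B=R^{-1}A\tilde Y,\qquad W_{ij}=\frac{B_{ij}}{d_i\hat\omega_j},
\end{equation}
where $\hat\omega_j^2$ is the mean square of column $j$ of $N_2^T\tilde Y$.

\begin{lemma}\label{lem:decouple}
On $\mathcal D$, the conditional law of $(B,\hat\omega)$ given $Y$ does not depend
on $Y$. Under this law, the vector $W_i^\circ$ with entries $B_{ij}/(d_i\sigma_j)$
is $N\{t_i-\rho b_i,(1+c)\Omega\}$, where $\Omega=(C_{jk}-\rho_j\rho_k)_{j,k\ge1}$.
Also, $(n-2p-1)\hat\omega_j^2/(\sigma_j^2\Omega_{jj})$ is $\chi^2_{n-2p-1}$.
\end{lemma}

\subsection{Allocating the Error Rate}

We group covariates with similar $W_i$ and give each group a share of $\alpha$. A
\emph{stratum} is a pair $g=(S,z)$ with $S\subset\{1,\dots,M\}$ and
$z\in\mathbb Z^S$. Its members and its share are
\[
\cG_g=\{i:\lfloor W_{ij}\rfloor=z_j\text{ for all }j\in S\},\qquad
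\pi_g=2^{-|S|-1}\binom{M}{|S|}^{-1}\prod_{j\in S}\frac1{3(1+|z_j|)^2}.
\]
The shares sum to at most one. The stratum with $S=\emptyset$ contains every
covariate, and it is the only stratum used when $\mathcal D$ fails.

\medskip\noindent\textbf{SODA-FDR.} Let $P_i$ be the usual two-sided $t$-test
$p$-value for $\beta_i=0$. Put $H_p=\sum_{k\le p}1/k$ and
\[
w_i=\sum_{g:\,i\in\cG_g}\pi_g/|\cG_g|.
\]
Let $\hat k$ be the largest $k$ for which at least $k$ covariates satisfy
$P_i\le\alpha w_ik/H_p$. Reject those with $P_i\le\alpha w_i\hat k/H_p$.

\medskip\noindent\textbf{SODA-FWER (orthogonal designs).} Split the residual
degrees of freedom of $Y$ into $p$ fixed blocks of size $\lfloor(n-p)/p\rfloor$.
Let $U_i$ be the right-tail $t$-test $p$-value for $\beta_i=0$, with the variance
estimated from block $i$. Reject $i$ if, for some stratum with $i\in\cG_g$ and some
integer $\kappa\ge1$,
\begin{equation}\label{eq:fwer}
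U_i\le\frac{\alpha\pi_g}{2\kappa(\kappa+1)}\cdot
\frac{\lambda}{1+\#\{l\in\cG_g\setminus\{i\}:U_l\ge1-\lambda\}},
\qquad \lambda=2^{-\kappa},
\end{equation}
or if the same holds with every $U$ replaced by $1-U$.

\medskip
The first rule is the weighted form of the procedure of Benjamini and Yekutieli
(2001); see Blanchard and Roquain (2008). As $w_i\ge1/(2p)$, it rejects everything
that the unweighted procedure rejects at level $\alpha/2$. The second is an adaptive
Bonferroni rule (Storey, Taylor and Siegmund, 2004; Guo, 2009). It estimates the
number of nulls in a stratum from the tail opposite to the one being tested. Far
out in that tail, this resembles the knockoff rule of Janson and Su (2016). The
validity arguments for both rules are standard once Lemma~\ref{lem:decouple} is
available.

\begin{theorem}\label{thm:valid}
For all $n\ge2p+2$, $M$, $\beta$, $\Theta$ and $\Sigma$, SODA-FDR has
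$\mathrm{FDR}\le\alpha$. If the design is orthogonal, SODA-FWER has
$\E|\cR\setminus\cA|\le\alpha$, and hence $\mathrm{FWER}\le\alpha$.
\end{theorem}

\subsection{Discovery Boundaries}\label{sec:boundary}

Let $p\to\infty$, and write $x_i=b_i/\ell$. Fix $a_0\in(0,1)$, $K\ge2$ and an
integer $m$. Call $t_{ij}$ \emph{weak} if $0<|t_{ij}|\le3K\ell$ and \emph{strong}
if $|t_{ij}|>3K\ell$. The following conditions are used only to study power.

\begin{itemize}
\item[(C1)] $n/(p\log p)\to\infty$, $\log M=o(\log p)$, and the smallest eigenvalue
of $C$ is bounded away from zero.
\item[(C2)] $p^{a_0}/4\le|\cA|\le2p^{a_0}$, $\max_i|x_i|\le K$, and
$\|X\beta\|^2\le\sigma_0^2p$.
\item[(C3)] For each $j\ge1$, at most $2p^{a_j}$ null covariates have a weak
coefficient on outcome $j$, where $a_j\in[0,1]$.
\item[(C4)] Each signal $i$ has a set $S_i$ of at most $m$ outcomes on which
$t_{ij}=0$.
\item[(C5)] No signal has a weak coefficient on an outcome in $\bigcup_iS_i$.
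\end{itemize}

For orthogonal designs and large $p$, the last part of (C2) follows from the first
two. Condition (C3) is empty when $a_j=1$. Strong coefficients are unrestricted, so
$\Theta$ may be dense, and $S_i$ may differ from signal to signal.

List a set $S$ as $j_1,\dots,j_q$ with $a_{j_1}\le\dots\le a_{j_q}$. Put
$S(k)=\{j_1,\dots,j_k\}$ and $a_{j_{q+1}}=1$, and define
\begin{align*}
\rD(S)&=\max_{0\le k\le q}\,(a_{j_{k+1}}-a_0)_+\,V_{S(k)},\\
\rW(S)&=\max\Big\{\frac{a_0}{4},\ \max_{0\le k\le q}\,a_{j_{k+1}}V_{S(k)}\Big\}.
\end{align*}

\begin{theorem}\label{thm:power}
Fix $\epsilon>0$ and assume (C1)--(C4).

(a) For any design, if $x_i^2\ge\rD(S_i)+\epsilon$ for every signal, then the power
of SODA-FDR tends to one.

(b) If the design is orthogonal, (C5) holds, and $x_i^2\ge\rW(S_i)+\epsilon$ for
every signal, then the power of SODA-FWER tends to one.

Both limits are uniform over the coefficients satisfying these conditions.
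\end{theorem}

SODA uses none of $\Sigma$, $a_0$, $a_j$, $S_i$, $K$ or $m$. The next theorem shows
that knowing them would not lower the boundaries.

\begin{theorem}\label{thm:lower}
Let the design be orthogonal and assume (C1). Fix $x>0$ and $\epsilon>0$, and let
$|S|\le m$. Consider any procedure, which may depend on $\Sigma$, $S$, $x$ and the
exponents.

(a) Suppose it is honest for the FDR and $x^2\le\rD(S)-\epsilon$. Then its power is
at most $\alpha+o(1)$ at some coefficients that satisfy (C2)--(C5) and have $x_i=x$
and $S_i=S$ for every signal.

(b) The same holds if it is honest for the FWER and $x^2\le\rW(S)-\epsilon$. If
$x^2\le a_0/4-\epsilon$, the coefficients can be chosen with $t_{ij}=0$ for all $i$
and all $j\in S$.
\end{theorem}

These theorems have several implications. First, $S=\emptyset$ gives the familiar
boundaries $1-a_0$ and $1$ for the naive analysis. The terms with $k=q$, namely
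$(1-a_0)V_S$ and $V_S$, are the boundaries for oracle PEPSI. Since $x_i^2$ is
proportional to the sample size at a fixed effect size, a ratio of boundaries plays
the role of a relative efficiency.

Second, each remaining term of the chain has a direct meaning. Suppose the first
outcome in the list that a decoy affects is $j_{k+1}$. There are at most about
$p^{a_{j_{k+1}}}$ such decoys, and the outcomes in $S(k)$ remain valid against
them. The term multiplies the exponent of their number by the PEPSI variance that
applies to them. One clean outcome therefore makes a much less clean outcome usable.

Third, the term $a_0/4$ is a pure price of honesty, because it is present when no
decoy exists. To certify that a stratum of signals contains no decoy, SODA-FWER
checks that none of its members has $Z_{i0}$ near $-x\ell$. About $p^{a_0-4x^2}$ of
the signals themselves land there, so the check fails when $x^2<a_0/4$.
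Theorem~\ref{thm:lower} shows that every other check fails too. Its proof hides
decoys among the signals, using the second-moment argument for sparse mixtures
(Ingster, 1997; Donoho and Jin, 2004).

\begin{corollary}\label{cor}
Consider orthogonal designs in the setting of Theorems~\ref{thm:power} and
\ref{thm:lower}.

(a) The honest FDR boundary equals that of oracle PEPSI if and only if
$a_{j_{k+1}}\le a_0+(1-a_0)V_S/V_{S(k)}$ for all $k<q$.

(b) The honest FWER boundary equals that of oracle PEPSI if and only if
$a_0\le4V_S$ and $a_{j_{k+1}}\le V_S/V_{S(k)}$ for all $k<q$. When $a_j=0$ on $S$,
the best honest efficiency relative to Bonferroni is $\min(1/V_S,\,4/a_0)$.

(c) Let $x_i=x$ for every signal, with $x^2<a_0$ fixed. Any rule that rejects when
$P_i\le\alpha w_i$, for nonnegative and possibly data-dependent weights with
$\sum_iw_i\le1$, has power tending to zero.
\end{corollary}

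By part (b), FWER control can retain the full efficiency of PEPSI at every signal
density $a_0<1$ only if that efficiency is at most four. By part (c), screening
followed by a weighted Bonferroni correction has efficiency at most $1/a_0$.

\section{Numerical Illustration}

We evaluate the boundaries for the first two secondary outcomes of Case 2 in Deng
et al.\ (2025). Each has residual correlation $0.8$ with the primary outcome, and
their mutual correlation is $0.5$. For $S=\{1,2\}$ this gives $V_{S(1)}=0.36$ and
$V_S=11/75$, so the oracle efficiency is $6.82$. Table~\ref{tab} reports values of
the formulas. It is not a simulation.

\begin{table}[ht]
\centering
\caption{Best honest first-order efficiency relative to the naive analysis.}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$a_0$&$a_1$&$a_2$&FDR: $(1-a_0)/\rD$&FWER: $1/\rW$\\
\midrule
0.5&0&0&6.82&6.82\\
0.8&0&0&6.82&5.00\\
0.5&0.1&0.4&6.82&6.82\\
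0.5&0.1&0.8&4.63&3.47\\
0.5&0.1&1&2.78&2.78\\
0.5&0.8&0.8&1.67&1.25\\
\bottomrule
\end{tabular}
\end{table}

In the second row the cap $4/a_0$ binds, while weighted Bonferroni rules cannot
exceed $1.25$. In the third row, $p^{0.4}$ null covariates have weak effects on the
second outcome and nothing is lost. In the fifth row the second outcome gives no
help, and the efficiency is that of the first outcome alone.

\section{Discussion}

We have shown that the efficiency gained by learning zero coefficients, which no
honest single test can keep, can be kept when many coefficients are tested. The
secondary coefficients then affect only the power of the analysis, and not its
validity.

The results have limits. Errors are Gaussian and $n\ge2p+2$. FWER control and both
lower bounds require an orthogonal design. The power statements are first order:
they ignore factors such as $(M\log p)^m$, which can be large in practice, and we
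have not studied finite-sample power. In particular, they offer no gain for an
analysis with only a few coefficients, such as the liver study of Deng et al.\
(2025). Theorem~\ref{thm:valid} remains true for any strata and shares computed
from $W$ with total share at most one, which leaves room for tuning. Finally, we
have not determined the FWER boundary when (C5) fails or when signals below the
boundary are also present. Such signals can provide additional cover for decoys.

\section*{Supplementary Material: Proofs}

\subsection*{S1. Proofs of Lemma~\ref{lem:decouple} and Theorem~\ref{thm:valid}}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Let $\gamma_j=\rho_j\sigma_j/\sigma_0$ and
$\varepsilon'=\tilde\varepsilon-\varepsilon\gamma^T$. Then $\varepsilon'$ is
independent of $Y$, and its rows are independent centred normal vectors with
covariance $(\sigma_j\sigma_k\Omega_{jk})$. Moreover,
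\[
\tilde Y=X(\Theta-\beta\gamma^T)+Y\gamma^T+\varepsilon'.
\]
The columns of $Q$, $e$, $N_1$ and $N_2$ are mutually orthogonal, and
$e^TY=\|e\|^2$. Hence \eqref{eq:A} gives
\[
AX=R,\qquad AY=0,\qquad AA^T=(1+c)I_p,\qquad AN_2=0.
\]
It follows that $B=\Theta-\beta\gamma^T+R^{-1}A\varepsilon'$ and
$N_2^T\tilde Y=N_2^T\varepsilon'$. Given $Y$, these are independent Gaussian
matrices. Their covariances across rows are $(1+c)(X^TX)^{-1}$ and the identity,
and neither depends on $Y$. Rescaling gives the stated laws.
\end{proof}

Off $\mathcal D$, define $(B,\hat\omega)$ to be an independent draw from the law in
Lemma~\ref{lem:decouple}. This is a device for the proofs only. It makes $W$ and
$W^\circ$ defined everywhere and independent of $Y$. Call the procedures that use
all strata of this $W$ the \emph{ideal} procedures. They agree with SODA on
$\mathcal D$. Off $\mathcal D$, SODA uses only one of their strata.

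\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Condition on $W$. Let $w_i^*$ be the ideal weights, so that $w_i\le w_i^*$ and
$\sum_iw_i^*\le1$. For a null $i$, put $v=\alpha w_i^*/H_p$. If $i\in\cR$ then
$P_i\le v|\cR|$. Therefore, almost surely,
\[
\frac{1\{i\in\cR\}}{|\cR|\vee1}\le\sum_{k=1}^p\frac1k\,1\{(k-1)v<P_i\le kv\}.
\]
As $P_i$ is uniform, the expectation is at most $vH_p=\alpha w_i^*$. Summing over
the nulls proves FDR control.

For an orthogonal design, the $U_i$ are independent and the null ones are uniform.
Fix $\kappa$ and a stratum with $n_0\ge1$ nulls. For a null member $i$, the count
in \eqref{eq:fwer} is independent of $U_i$ and is at least a
$\mathrm{Bin}(n_0-1,\lambda)$ variable. Since
\[
\E\frac1{1+\mathrm{Bin}(n_0-1,\lambda)}=\frac{1-(1-\lambda)^{n_0}}{n_0\lambda}
\le\frac1{n_0\lambda},
\]
the expected number of nulls satisfying \eqref{eq:fwer} is at most
$\alpha\pi_g/\{2\kappa(\kappa+1)\}$. Summing over $g$, $\kappa$ and the two sides
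bounds the expected number of false rejections of the ideal procedure by $\alpha$.
SODA-FWER rejects a subset of what that procedure rejects.
\end{proof}

\subsection*{S2. Proof of Theorem~\ref{thm:power}}

All $o(1)$ terms are uniform over the signal considered and over the coefficients.
We write ``whp'' for ``with probability tending to one''. By (C1) and (C2),
$\|u\|^2/\|e\|^2=O_P(p/n)=o_P(c)$. Hence $\mathcal D$ holds whp, and it suffices to
study the ideal procedures.

\medskip\noindent\textbf{Step 1 (primary statistics).} Every $t$-statistic used has
$\nu$ degrees of freedom with $\nu/\log p\to\infty$. For fixed $\eta>0$, its
estimated standard error is within a factor $1\pm\eta$ of the true one, except with
probability smaller than any power of $p$. Let $T_l$ be such a statistic for
covariate $l$. Normal tail bounds give, uniformly over bounded $y\ge0$,
\begin{equation}\label{eq:tails}
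\pr(t_\nu\ge y\ell)=p^{-y^2+o(1)},\qquad
\pr(T_l\le-y\ell)\le p^{-(x_l+y)_+^2+o(1)}.
\end{equation}
Also $T_l/\ell=x_l+o_P(1)$. Thus $P_l=p^{-x_l^2+o_P(1)}$, and the same holds for
$U_l$ when $x_l>0$.

\medskip\noindent\textbf{Step 2 (the stratum of a signal).} Fix a signal $i$, and
write $S=S_i$ and $x=x_i$. We take $x>0$; the other case is the same with $1-U$ in
place of $U$. Let $g$ be the stratum based on $S$ that contains $i$, and define the
nonrandom box
\[
\cB=\{w\in\mathbb R^S:\ |w_j+\rho_jb_i|\le\ell^{1/2}+2\text{ for all }j\in S\}.
\]
The matrix $\Omega$ is a Schur complement in $C$, so its eigenvalues are bounded
away from zero. By Lemma~\ref{lem:decouple}, whp for all $j\in S$ we have
$|W^\circ_{ij}+\rho_jb_i|\le\ell^{1/2}$, and $\hat\omega_j/\sigma_j$ lies between a
positive constant and $2$. On this event, every $l\in\cG_g$ has
$W^\circ_{lS}\in\cB$. Also $W_{ij}=O(\ell)$ for $j\in S$, so (C1) gives
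$\pi_g=p^{-o(1)}$.

For $S'\subset S$, the Sherman--Morrison formula gives
$\rho_{S'}^T\Omega_{S'S'}^{-1}\rho_{S'}=J_{S'}$. Suppose that $t_{lj}=0$ for all
$j\in S'$. On the coordinates $S'$, the box is then at $\Omega_{S'S'}$-Mahalanobis
distance at least $|b_i-b_l|J_{S'}^{1/2}-O(\ell^{1/2})$ from the mean of
$W_l^\circ$. As $c\to0$ and $|S'|\le m$, a chi-squared tail bound gives
\begin{equation}\label{eq:zero}
\pr(W^\circ_{lS}\in\cB)\le p^{-(x-x_l)^2J_{S'}+o(1)}.
\end{equation}
Suppose instead that $t_{lj}$ is strong for some $j\in S$. Then
$|\E W^\circ_{lj}|\ge2K\ell$, whereas $|w_j|\le K\ell+o(\ell)$ on $\cB$. Since
$W^\circ_{lj}$ has variance at most $1+c$,
\begin{equation}\label{eq:strong}
\pr(W^\circ_{lS}\in\cB)\le p^{-K^2+o(1)}\le p^{-4+o(1)}.
\end{equation}

Classify each null with no strong coefficient on $S$ by the largest $k\le q$ for
which its coefficients vanish on $S(k)$. By (C3), class $k$ has at most
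$2p^{a_{j_{k+1}}}$ members. By \eqref{eq:zero} and \eqref{eq:strong}, the expected
number of nulls $l$ with $W^\circ_{lS}\in\cB$ is at most $p^{h+o(1)}$, where
\begin{equation}\label{eq:h}
h=\max\Big[0,\ \max_k\{a_{j_{k+1}}-x^2J_{S(k)}\}\Big]
=x^2+\max\Big[-x^2,\ \max_k\{a_{j_{k+1}}-x^2/V_{S(k)}\}\Big].
\end{equation}

\medskip\noindent\textbf{Step 3 (part (a)).} The assumption on $x$ and
\eqref{eq:h} give $\max(h,a_0)\le x^2+a_0-\epsilon$. There are at most $2p^{a_0}$
signals, so Markov's inequality gives $|\cG_g|\le p^{x^2+a_0-\epsilon/2}$ whp. Hence
$w_i\ge p^{-x^2-a_0+\epsilon/2-o(1)}$ whp. By Step 1 and (C2),
\begin{equation}\label{eq:half}
P_i\le\alpha w_i\lceil|\cA|/2\rceil/H_p\qquad\text{whp}.
\end{equation}
The expected fraction of signals that violate \eqref{eq:half} thus tends to zero.
In particular, whp at least half of the signals satisfy it. In that case
$\hat k\ge\lceil|\cA|/2\rceil$, and every signal satisfying \eqref{eq:half} is
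rejected. This proves (a).

\medskip\noindent\textbf{Step 4 (part (b)).} Now \eqref{eq:h} gives
$h\le x^2-\epsilon$. Write $J=J_S$ and
\[
F(v,y)=x^2-y^2+(v+y)_+^2+J(x-v)^2,\qquad y_0=x\min(1,J).
\]
We claim that $F(x_l,y_0)\ge a_0+\epsilon$ for every signal $l$.

If $J\ge1$, then $y_0=x$. Considering each sign of $x_l$ shows that
$F(x_l,y_0)\ge(x+|x_l|)^2$. Both $x^2$ and $x_l^2$ are at least $a_0/4+\epsilon$,
so this is at least $a_0+4\epsilon$.

If $J<1$, then $y_0=Jx$. The minimum over $v$ of $(v+y_0)_+^2+J(x-v)^2$ is
$J(x+y_0)^2/(1+J)=J(1+J)x^2$. Hence
\[
F(v,y_0)\ge(1-J^2)x^2+J(1+J)x^2=x^2/V_S\ge1+\epsilon,
\]
because $x^2\ge V_S+\epsilon$. The claim follows.

Put $\eta=\min\{1/2,\epsilon/(12K^2)\}$ and $y=(1-\eta)y_0$. On the relevant range
$|\partial F/\partial y|\le6K$, so
\[
F(x_l,y)\ge a_0+\epsilon/2,\qquad y^2\le x^2-\eta\epsilon.
\]
Take $\kappa=\max(1,\lceil y^2\log_2p\rceil)$. Then $\kappa=O(\log p)$ and
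$\lambda=p^{-y^2+o(1)}$. By \eqref{eq:tails}, the null $\lambda$-quantile of the
$t$-statistic is $-\{y+o(1)\}\ell$.

Let $D$ be the number of $l\ne i$ with $W^\circ_{lS}\in\cB$ and $U_l\ge1-\lambda$.
By Step 2, whp $D$ is at least the count in \eqref{eq:fwer}. Since $W^\circ$ is
independent of $Y$, we can bound $\E(1+D)/\lambda$ by four terms.
\begin{itemize}
\item The constant $1$ contributes $p^{y^2+o(1)}$.
\item The nulls contribute at most $p^{h+o(1)}$.
\item Signals with a strong coefficient on $S$ contribute at most
$p^{y^2-3+o(1)}$, by \eqref{eq:strong}.
\item All other signals have $t_{lS}=0$ by (C5). By \eqref{eq:tails} and
\eqref{eq:zero}, they contribute at most
$\max_lp^{a_0+x^2-F(x_l,y)+o(1)}\le p^{x^2-\epsilon/2+o(1)}$.
\end{itemize}
Therefore $\E(1+D)/\lambda\le p^{x^2-\eta\epsilon+o(1)}$. By Markov's inequality,
the right side of \eqref{eq:fwer} is whp at least $p^{-x^2+\eta\epsilon/2-o(1)}$.
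As $U_i=p^{-x^2+o_P(1)}$, signal $i$ is rejected whp. Averaging over the signals
proves (b). \qed

\subsection*{S3. Proof of Theorem~\ref{thm:lower}}

With $\Sigma$ known and the design orthogonal, the vectors $(Z_{i0},Z_i)$ are
independent and sufficient. Fix $N$ covariates, called \emph{candidates}, and give
all other covariates zero coefficients. Independently, let each candidate be a
signal with mean vector $\mu_1$, or a decoy with mean vector $\mu_0$ whose primary
entry is zero. Let $s$ be the expected number of signals and $q_i$ the posterior
probability that covariate $i$ is null. Given the data, the labels are independent.
An honest procedure also controls its error rate on average over this prior.

\begin{lemma}\label{lem:bayes}
Let $s\to\infty$. Conditionally on candidate $i$ being a signal, suppose that either

(i) $q_i\to1$ in probability, and the procedure is honest for the FDR; or

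(ii) $sq_i\to\infty$ in probability, and the procedure is honest for the FWER.

\noindent Then $\E|\cR\cap\cA|/s\le\alpha+o(1)$.
\end{lemma}

\begin{proof}
Note that $|\cA|/s\to1$ in $L^1$.

(i) For fixed $\delta\in(0,1)$, let $\mathcal L=\{i:q_i<1-\delta\}$. Then
\[
\delta\,\E|\mathcal L|\le\E\sum_{i\in\mathcal L}(1-q_i)=\E|\mathcal L\cap\cA|=o(s),
\]
so $|\mathcal L|\le\delta^2s$ whp. If also $|\cR|\ge\delta s$, the posterior mean of
the false discovery proportion is at least $(1-\delta)^2$. Hence
$\pr(|\cR|\ge\delta s)\le\alpha/(1-\delta)^2+o(1)$. Since
$|\cR\cap\cA|\le\min(|\cR|,|\cA|)$, we obtain
$\E|\cR\cap\cA|/s\le\delta+\alpha/(1-\delta)^2+o(1)$. Let $\delta\downarrow0$.

(ii) For fixed $\delta>0$, let $\mathcal L=\{i:sq_i<\delta^{-2}\}$, so that
$\E|\mathcal L\cap\cA|=o(s)$. If $|\cR\setminus\mathcal L|\ge\delta s$, the
posterior probability of no false rejection is
$\prod_{i\in\cR}(1-q_i)\le e^{-1/\delta}$. Hence this event has probability at most
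$\alpha/(1-e^{-1/\delta})$. It follows that
$\E|\cR\cap\cA|/s\le\delta+\alpha/(1-e^{-1/\delta})+o(1)$. Let $\delta\downarrow0$.
\end{proof}

\noindent\textbf{Signals and decoys.} Put $b=x\ell$. Let $\mu_1$ have primary entry
$b$, entries $0$ on $S$, and a large value $\tau$ on the other secondary outcomes.
For $0\le k\le q$, write $S'=S(k)$ and $V=V_{S'}$. Let $f\in\mathbb R^{M+1}$ have
primary entry $1$, entries $-C_{S'S'}^{-1}\rho_{S'}$ on $S'$, and zeros elsewhere.
Define
\[
\mu_0=\mu_1-bCf/V.
\]
The vector $Cf$ has primary entry $V$ and vanishes on $S'$, and $f^TCf=V$. Thus
$\mu_0$ is null and vanishes on $S'$. Its squared Mahalanobis distance from $\mu_1$
is $b^2/V$. Choose $\tau$ so large that both vectors are strong outside $S$. When
the true mean is $\mu_1$, the log likelihood ratio of $\mu_0$ to $\mu_1$ is
$N\{-b^2/(2V),b^2/V\}$. By (C1), $V$ is bounded away from zero, so the likelihood
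ratio equals
\begin{equation}\label{eq:LR}
p^{-x^2/V+o_P(1)}.
\end{equation}

\medskip\noindent\textbf{The chain terms.} Write $a=a_{j_{k+1}}$. Suppose that
$x^2\le(a-a_0)V-\epsilon$ in part (a), or that $x^2\le aV-\epsilon$ in part (b). In
both cases $a\ge\epsilon$. Take $N=\lfloor p^{\max(a,a_0)}\rfloor$, and let the
prior odds of decoy to signal be $p^{a-a_0}$. The expected numbers of signals and
decoys are then between $1/2-o(1)$ and $1$ times $p^{a_0}$ and $p^a$, respectively.
Only decoys can have weak coefficients, and only on the outcomes
$j_{k+1},\dots,j_q$, whose exponents are at least $a$. Hence (C2)--(C5) hold whp.

By \eqref{eq:LR}, the posterior odds $q_i/(1-q_i)$ at a signal equal
$p^{a-a_0-x^2/V+o_P(1)}$. In part (a) these odds tend to infinity. In part (b), $s$
times these odds tends to infinity, and therefore so does $sq_i$.
Lemma~\ref{lem:bayes} bounds the prior average of the power by $\alpha+o(1)$. Some
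coefficients satisfying (C2)--(C5) must then have power at most $\alpha+o(1)$.

\medskip\noindent\textbf{The term $a_0/4$.} Suppose that $x^2\le a_0/4-\epsilon$.
Take $k=0$, so that $V=1$, and let $N=\lfloor p^{a_0}\rfloor$. Let each candidate be
a decoy with probability
\[
\zeta=N^{-1/2}p^{-x^2}/\log p.
\]
This prior need not satisfy (C3), but honesty applies to it. By \eqref{eq:LR}, $s$
times the posterior odds at a signal equals $p^{a_0/2-2x^2+o_P(1)}$, which tends to
infinity. There are $o(N)$ decoys in expectation. By Lemma~\ref{lem:bayes}(ii), the
expected fraction of candidates that are rejected is at most $\alpha+o(1)$.

Compare this prior with the fixed coefficients in which every candidate is a
signal. These satisfy (C2)--(C5), and $t_{ij}=0$ for all $i$ and all $j\in S$. The
chi-squared divergence of the mixture law of the data from the law under these
coefficients is
\[
\{1+\zeta^2(e^{b^2}-1)\}^N-1\le\exp(N\zeta^2p^{2x^2})-1=\exp\{(\log p)^{-2}\}-1\to0.
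\]
The fraction of candidates rejected is a bounded statistic. Its mean under the
fixed coefficients is therefore also at most $\alpha+o(1)$, and this mean is the
power. \qed

\subsection*{S4. Proof of Corollary~\ref{cor}}

Parts (a) and (b) follow by comparing each term in $\rD(S)$ and $\rW(S)$ with the
term $k=q$. For (c), at most $|\cA|/\log p$ signals have $w_i>(\log p)/|\cA|$.
Rejecting any other signal requires $P_i\le p^{-a_0+o(1)}$. By Step 1 of Section S2,
$P_i=p^{-x^2+o_P(1)}$, so this event has probability tending to zero. \qed

\end{document}
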